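\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\bar{b}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[A short uniqueness proof for some bidding games]{A short proof that some scale-invariant bidding games have a unique pure equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91B26}
\keywords{Bayesian games, bidding games, best replies, strategic complementarity, uniqueness of equilibrium.}

\begin{abstract}
Heymann and Jofr\'e proved a uniqueness theorem for Bayesian bidding games with a continuum of costs, intervals of bids, monotone scale-invariant demand and strictly increasing differences. We derive it, existence included, from one elementary comparison of best replies, with no fixed point theorem. Of their three hypotheses on equilibria, we keep only that equilibrium bids increase strictly with cost. We also give direct proofs of their companion results on the lattice of equilibria and on a gradient dynamic, under the original hypotheses.
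\end{abstract}

\maketitle

\section{Introduction}

Sellers who compete on price rarely know each other's costs. A model of such a market is a Bayesian game, and its predictions are most useful when there is exactly one equilibrium. Heymann and Jofr\'e \cite{HJ} study a class of these games in which higher rival bids make it more attractive to raise one's own. Their central result is a sufficient condition for uniqueness when demand depends only on relative prices. How much machinery does this result need? We show that one chain of inequalities between payoff slopes is enough.

We first recall the work on which the argument draws.

\textbf{Lattices and equilibrium existence.}
Topkis \cite{Topkis} gives conditions under which optimal decisions are monotone in a parameter. Zhou \cite{Zhou} extends Tarski's fixed point theorem to correspondences, and Echenique \cite{Echenique} gives a short proof of that extension by iterating least selections. Monotone best reply iteration is used by Vives \cite{Vives} and by Milgrom and Roberts \cite{MR}. Van Zandt and Vives \cite{VZV} apply it to Bayesian games. Our existence arguments are iterations of this standard kind.

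\textbf{Uniqueness by scaling.}
Comparing two positive fixed points through their largest ratio is a classical method; see Krasnosel'skii \cite{Kras} and Yates \cite{Yates}. Crandall and Tartar \cite{CT} describe the related link between monotonicity, homogeneity and nonexpansiveness.

In \cite{HJ}, which contains the only earlier proof of the theorem that we know, the ratio method comes last. The authors first verify single crossing and quasisupermodularity. They apply two results of Topkis and then the fixed point theorem for correspondences, which gives a smallest and a largest equilibrium. They finally multiply the smallest by the largest ratio between the two. This step uses three hypotheses on equilibria: best replies are continuous, the multiplied bids stay below the bid cap, and best replies increase strictly with cost, even at costs below all types. Heymann \cite{Heymann} follows a similar plan for a different auction game.

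\textbf{Contractions and dynamics.}
Su and Xu \cite{SX} obtain existence and uniqueness together from Banach's theorem, assuming strong concavity and small cross effects. Our uniqueness proof assumes neither. Bichler, Hierhager and H\"ohener \cite{BHH} use comparison arguments to prove convergence of symmetric gradient play in another class of pricing games.

\textbf{Contributions.}
We keep the ratio method, but make scale invariance the starting point. Lemma~\ref{lem:comparison} says that if a seller's cost and all rival bids grow by a factor of at most $\alpha\ge1$, then so does the seller's best reply. Taking $\alpha$ equal or close to $1$ shows that best replies are unique, monotone and continuous, and existence follows. Applying the lemma to two neighboring types gives uniqueness.

Thus the lattice theory is not needed, and neither are the continuity hypothesis and the hypothesis on costs that are not types. A truncation inside the lemma removes the hypothesis on the bid cap.

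We state the results in \S\ref{sec:game}, numbered as in \cite{HJ}, and give two examples in \S\ref{sec:application}. The main result is Theorem~\ref{th:uniqueness}. Its proof, in \S\ref{sec:uniqueness}, depends only on \S\ref{sec:game}. For completeness, \S\ref{sec:existence} and \S\ref{sec:dynamic} prove the two companion theorems, also without a fixed point theorem. We do not claim that these two proofs are shorter than the original ones, since they also treat measurability and the possible nonuniqueness of the flow.

\section{The game and the main results}
\label{sec:game}

\subsection{Definitions}
Vectors and functions are ordered coordinatewise, and $u<v$ means $u\le v$ and $u\ne v$. The words \emph{increasing} and \emph{decreasing} are meant in the weak sense. An ordered set is a \emph{complete lattice} if each of its subsets has a least upper bound and a greatest lower bound in it.

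\subsection{The game}
There are $n\ge2$ players. Player $i$ has a set of types, or costs, $\T^i$, and a set of bids $\B^i$. Both are compact subsets of $(0,\infty)$. We write $\lo^i=\min\B^i$, $\hi^i=\max\B^i$ and $\B=\prod_i\B^i$, and the superscript $-i$ refers to the rivals of $i$. The demand addressed to $i$ is a continuous kernel $K^i:\B\to[0,K^+]$.

Player $i$ believes that the rival types $c^{-i}$ have a Lebesgue density $p^{-i}$ with support $\T^{-i}$. We write $\E^i$ for the corresponding expectation. Note that \emph{no type is isolated}, because an isolated type would give a relatively open part of the support with probability zero.

A \emph{profile} $\sigma$ is a family of strategies $\sigma^i:\T^i\to\B^i$ such that each $\sigma^{-i}=\sigma^{-i}(c^{-i})$ is measurable for the completed belief of $i$. The expected demand and payoff of player $i$, with bid $b$ and cost $c$, are
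\[
Q^i_\sigma(b)=\E^iK^i(b,\sigma^{-i}),\qquad \Pi^i_\sigma(b,c)=(b-c)\,Q^i_\sigma(b).
\]

\begin{definition}[Best replies and equilibria]
The best replies of type $c$ form the nonempty compact set $BR^i_\sigma(c)=\argmax_{b\in\B^i}\Pi^i_\sigma(b,c)$. A profile $\sigma$ is a (pure Nash) equilibrium if $\sigma^i(c)\in BR^i_\sigma(c)$ for every $i$ and every $c\in\T^i$.
\end{definition}

For bids $x<z$ in $\B^i$, a cost $c>0$ and rival bids $u\in\B^{-i}$, the \emph{slope} of the payoff is
\[
S^i(x,z;c,u)=\frac{(z-c)K^i(z,u)-(x-c)K^i(x,u)}{z-x}.
\]
The two standing assumptions of \cite{HJ} are in force throughout.

\begin{assumption}[Kernel monotonicity]
\label{as:kernel}
$K^i(b,u)$ decreases with $b$ and increases with $u$.
\end{assumption}

\begin{assumption}[Strictly increasing differences]
\label{as:differences}
If $c\in\T^i$, $x<z$ and $u<v$, then $S^i(x,z;c,u)<S^i(x,z;c,v)$.
\end{assumption}

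We shall use three immediate facts.
\begin{itemize}
\item[(F1)] The slope is increasing in $c>0$, because $K^i(x,u)\ge K^i(z,u)$.
\item[(F2)] The expected slope $\E^iS^i(x,z;c,\sigma^{-i})$ is nonpositive if $x\in BR^i_\sigma(c)$, and nonnegative if $z\in BR^i_\sigma(c)$.
\item[(F3)] If profiles $\sigma_k$ converge pointwise and each $\sigma_{k+1}$ consists of best replies to $\sigma_k$, then the limit is an equilibrium. Indeed, dominated convergence applies to both sides of $\Pi^i_{\sigma_k}(\sigma^i_{k+1}(c),c)\ge\Pi^i_{\sigma_k}(b,c)$.
\end{itemize}

\subsection{Main results}
The inclusion $\T^i\subset\B^i$ is part of the model in \cite{HJ}. We state it only where we use it.

\begin{theorem}[Lattice of equilibria]
\label{th:existence}
If $\T^i\subset\B^i$ for all $i$, the equilibria form a nonempty complete lattice.
\end{theorem}

\begin{theorem}[Unique equilibrium]
\label{th:uniqueness}
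Let the bid sets be nondegenerate intervals, and suppose that
\begin{itemize}
\item demand is scale invariant: for all $i$ and $\lambda>0$,
\begin{equation}
\label{eq:scaling}
K^i(\lambda b)=K^i(b)\quad\text{whenever } b\in\B \text{ and } \lambda b\in\B;
\end{equation}
\item in every equilibrium, each strategy is strictly increasing.
\end{itemize}
Then there is exactly one equilibrium. It is continuous, and best reply iteration converges to it uniformly from every profile.
\end{theorem}

Theorem~2 of \cite{HJ} has four hypotheses. The first is \eqref{eq:scaling}. The second says that best replies to an equilibrium increase strictly with cost, and so implies our second hypothesis. The third (continuity) and the fourth (the bid cap) are dropped. The statement above therefore contains the original one.

\begin{theorem}[Gradient dynamic]
\label{th:dynamic}
Let each $\B^i$ be an interval containing $\T^i$, and suppose that
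\begin{itemize}
\item for some $L>0$ and all $i$, $\sigma$ and $c\in\T^i$, the function $\Pi^i_\sigma(\cdot,c)$ is concave and has an $L$-Lipschitz derivative;
\item the smallest equilibrium $\sigma_*$ satisfies $\lo^i<\sigma^i_*(c)<\hi^i$ for all $i$ and $c$.
\end{itemize}
Then the system
\begin{equation}
\label{eq:flow}
\partial_t\sigma^i_t(c)=\partial_b\Pi^i_{\sigma_t}(\sigma^i_t(c),c),\qquad \sigma^i_0(c)=c,
\end{equation}
has a solution $(\sigma_t)_{t\ge0}$ in the set of profiles, and every such solution converges pointwise to $\sigma_*$ as $t\to\infty$.
\end{theorem}

\section{Application}
\label{sec:application}

In both examples there are two players with the same kernel $K(x,y)$, where $x$ is the player's bid and $y$ the rival's. We write $m=K+(x-c)\partial_xK$ for the marginal payoff.

\textbf{The electricity market.}
The two-node market of \cite[\S3]{HJ} has demand $d$ at each node and loss coefficient $r$. With $\theta=1-2rd>0$, its kernel can be written
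\[
K(x,y)=\frac1{2r}\Big(\frac{4y^2}{(x+y)^2}-\theta\Big).
\]
As there, bids lie in $[b_*,b^*]$, with $b^*<2b_*$ and $K(b^*,b_*)\ge0$. Assumption~\ref{as:kernel} and \eqref{eq:scaling} are clear. Assumption~\ref{as:differences} follows from
\[
\partial_ym=\frac{4y}{r(x+y)^4}\big(x(2y-x)+c(2x-y)\big)>0.
\]
At $x=y=b$ we have $m=(c/b-\theta)/(2r)$. Suppose all costs lie in $(\theta b_*,\theta b^*)$. Such costs are below $b_*$, which Theorem~\ref{th:uniqueness} allows. Then $m>0$ at $x=b_*$ and $m<0$ at $x=b^*$, whatever $y$ is. A best reply $b$ is thus interior and satisfies $Q(b)+(b-c)Q'(b)=0$ with $Q'(b)<0$. This equation determines $c$ from $b$. Best replies are increasing by Lemma~\ref{lem:comparison}, so they are strictly increasing, and Theorem~\ref{th:uniqueness} applies.

\textbf{A kinked demand.}
The second hypothesis of Theorem~\ref{th:uniqueness} cannot be deleted. Take types in $[1,2]$, bids in $[4,5]$, and $K=1-\ell-\max(\ell,0)$ with $\ell=\log(x/y)$. Then $m=c/x-\ell>0$ for $x<y$, and $m=2c/x-1-2\ell<0$ for $x>y$. Since $m$ increases strictly with $y$, Assumption~\ref{as:differences} holds, as do Assumption~\ref{as:kernel} and \eqref{eq:scaling}. Yet every common constant bid is an equilibrium. The mechanism is Sweezy's \cite{Sweezy}; see also \cite[Lemma~3]{Heymann}.

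\section{Existence and the lattice of equilibria}
\label{sec:existence}

In this section $\T^i\subset\B^i$ for all $i$. Nothing here is used in \S\ref{sec:uniqueness}.

\subsection{Preliminary results}
The first lemma is the usual exchange argument of \cite{Topkis}.

\begin{lemma}
\label{lem:exchange}
Let $\sigma\le\tau$ be profiles and $c\le c'$ types of $i$. If $z\in BR^i_\sigma(c)$, $x\in BR^i_\tau(c')$ and $x<z$, then both bids belong to both sets.
\end{lemma}

\begin{proof}
By (F1), (F2) and Assumption~\ref{as:differences},
\[
0\le\E^iS^i(x,z;c,\sigma^{-i})\le\E^iS^i(x,z;c',\tau^{-i})\le0.
\]
So both expected slopes vanish.
\end{proof}

The second lemma will make suprema measurable. We say that $i$ \emph{faces the floor} at $\sigma$ if $\sigma^{-i}=\lo^{-i}$ almost surely under the belief of $i$.

\begin{lemma}
\label{lem:floor}
\textup{(a)} If $Q^i_\sigma(x)=0$ for a bid $x<\hi^i$, then $i$ faces the floor.

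\textup{(b)} In an equilibrium, all strategies are increasing or all players face the floor.
\end{lemma}

\begin{proof}
(a) Almost surely $u=\sigma^{-i}$ satisfies $K^i(x,u)=0$. By Assumption~\ref{as:kernel}, the slope $S^i(x,\hi^i;c,\cdot)$ then vanishes at both $u$ and $\lo^{-i}$. Assumption~\ref{as:differences} forces $u=\lo^{-i}$.

(b) Suppose $c<c'$ and $x=\sigma^i(c')<z=\sigma^i(c)$. By Lemma~\ref{lem:exchange}, both types are indifferent between $x$ and $z$. Subtracting the two equalities gives $Q^i_\sigma(x)=Q^i_\sigma(z)$, and then $Q^i_\sigma(x)=0$. So $i$ faces the floor. Since beliefs have densities, each rival $j$ has a type above $\lo^j$ that bids $\lo^j$. That type could earn zero by bidding its cost. Hence $Q^j_\sigma(\lo^j)=0$, and $j$ faces the floor too.
\end{proof}

\subsection{Existence}
\begin{proof}[Proof of Theorem~\ref{th:existence}]
We show that every set $A$ of equilibria has a least upper bound among equilibria. This is enough: $A=\emptyset$ gives existence, and a greatest lower bound is the least upper bound of the lower bounds.

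Suppose first that $A$ is nonempty and lies below an equilibrium at which all players face the floor. They then face the floor at each member of $A$ and at the pointwise supremum of $A$, which is therefore a profile. All these profiles have the same compact best reply sets, so the supremum is an equilibrium.

In the remaining case, define the increasing strategies
\[
s^i(c)=\sup\{\tau^i(c'):\tau\in A,\ c'\in\T^i,\ c'\le c\},
\]
with $s^i=\lo^i$ if $A$ is empty. By Lemma~\ref{lem:floor}(b), an equilibrium is above $A$ if and only if it is above $s$. For a profile $\sigma\ge s$, Lemma~\ref{lem:exchange} gives $\max BR^i_\sigma(c)\ge s^i(c)$. We may thus set
\[
\Phi(\sigma)^i(c)=\min\{b\in BR^i_\sigma(c):b\ge s^i(c)\}.
\]
This is increasing in $(\sigma,c)$. Indeed, suppose $\sigma\le\tau$, $c\le c'$ and $x=\Phi(\tau)^i(c')<\Phi(\sigma)^i(c)$. Then $x\in BR^i_\sigma(c)$ by Lemma~\ref{lem:exchange}, and $x\ge s^i(c)$, which contradicts minimality. In particular $\Phi(\sigma)$ is a profile.

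Since $\Phi(s)\ge s$, the iterates $\Phi^k(s)$ increase. Their limit is an equilibrium by (F3). Any equilibrium $\tau\ge s$ satisfies $\Phi(\tau)\le\tau$, so it lies above all the iterates and above their limit.
\end{proof}

\section{The sufficient condition for uniqueness}
\label{sec:uniqueness}

We write the proof for a common bid interval $\B^i=[b_*,b^*]$, as in the statements of \cite{HJ}. Unequal intervals are covered in \S\ref{sec:unequal}. By \eqref{eq:scaling}, a slope does not change when all four of its arguments are multiplied by the same factor, provided the bids remain admissible.

\subsection{Comparison of best replies}

\begin{lemma}
\label{lem:comparison}
Assume \eqref{eq:scaling} and a common bid interval, and let $\alpha\ge1$. Let $\sigma,\tau$ be profiles with $\tau\le\alpha\sigma$, and let $c,c'\in\T^i$ with $c'\le\alpha c$. Then
\[
y\le\alpha x\qquad\text{for all } x\in BR^i_\sigma(c)\text{ and } y\in BR^i_\tau(c').
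\]
\end{lemma}

\begin{proof}
Otherwise choose $\lambda$ with $\alpha<\lambda<y/x$. Both $\lambda x$ and $y/\lambda$ lie strictly between $x$ and $y$, so they are bids. Fix the rival types, and put
\[
u=\sigma^{-i}(c^{-i}),\qquad v=\tau^{-i}(c^{-i}),\qquad w=\min(u,\,b^*/\lambda),
\]
the minimum being taken in each coordinate. Since $1<\lambda<b^*/b_*$, both $w$ and $\lambda w$ lie in $\B^{-i}$. We have $v\le\lambda w$ and $w\le u$. These are not both equalities, because $v\le\alpha u<\lambda u$. Therefore
\begin{align*}
S^i(\lambda x,y;c',v)
&\le S^i(\lambda x,y;c',\lambda w) &&\text{by Assumption~\ref{as:differences}}\\
&= S^i(x,y/\lambda;c'/\lambda,w) &&\text{by \eqref{eq:scaling}}\\
&\le S^i(x,y/\lambda;c,w) &&\text{by (F1)}\\
&\le S^i(x,y/\lambda;c,u) &&\text{by Assumption~\ref{as:differences}},
\end{align*}
and the first or the last inequality is strict. This holds for all rival types. But by (F2) the first slope has nonnegative expectation and the last has nonpositive expectation, a contradiction.
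\end{proof}

\subsection{Existence and uniqueness}
\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{th:uniqueness}]
With $\alpha=1$, the lemma shows that $BR^i_\sigma(c)$ is a single bid and is increasing in $(\sigma,c)$. With $\tau=\sigma$ and $\alpha=c'/c\ge1$, it gives
\[
1\le BR^i_\sigma(c')/BR^i_\sigma(c)\le c'/c,
\]
so best replies are continuous in the type. The best reply iterates starting from the constant profile $b_*$ increase, and their limit is an equilibrium by (F3).

Let $\sigma$ and $\tau$ be equilibria. By continuity, the ratio $\tau^i(c)/\sigma^i(c)$ attains its maximum $\alpha$ at some $(i,c)$. Suppose $\alpha>1$. As $c$ is not isolated, there are types $c_1<c_2\le\alpha c_1$ of player $i$, one of which is $c$. Monotonicity and the lemma give
\[
\tau^i(c)\le\tau^i(c_2)\le\alpha\,\sigma^i(c_1)\le\alpha\,\sigma^i(c).
\]
The two ends are equal. Yet the first or the last inequality is strict, since both strategies are strictly increasing. Hence $\alpha\le1$, that is, $\tau\le\sigma$. By symmetry $\tau=\sigma$.

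Finally, the iterates from $b_*$ and from $b^*$ both converge monotonically to this equilibrium, and uniformly by Dini's theorem. The iterates from any other profile lie between them.
\end{proof}

\subsection{Unequal bid intervals}
\label{sec:unequal}
Let $\kappa=\min_j\hi^j/\lo^j>1$. For $\alpha<\kappa$, the proof of Lemma~\ref{lem:comparison} applies with $\lambda<\kappa$ and $w=\min(u,\hi^{-i}/\lambda)$. For larger $\alpha$, write $\alpha=\mu^N$ with $1<\mu<\kappa$, and put $\sigma_k=\min(\mu^k\sigma,\hi)$. Then $\sigma_{k+1}\le\mu\sigma_k$ and $\tau\le\mu\sigma_{N-1}$. So, for $c'\le\mu c$,
\[
BR^i_\tau(c')\le\mu\,BR^i_{\sigma_{N-1}}(c)\le\dots\le\mu^N BR^i_\sigma(c).
\]
The conclusion of the lemma thus holds for nearby types, which is all that \S\ref{sec:mainproof} requires when $\alpha>1$.

\section{Convergence of the dynamic to the smallest equilibrium}
\label{sec:dynamic}

The hypotheses of Theorem~\ref{th:dynamic} give no Lipschitz bound in the rivals' strategies. We therefore replace the contraction argument of \cite{HJ} by the classical monotone iterative method \cite{LLV}.

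\begin{proof}[Proof of Theorem~\ref{th:dynamic}]
Write $G^i_\sigma=\partial_b\Pi^i_\sigma$, and let $\iota$ be the profile $\iota^i(c)=c$. For $b\in[x,z]$,
\[
|G^i_\sigma(b,c)-\E^iS^i(x,z;c,\sigma^{-i})|\le L(z-x).
\]
So $G$ inherits two properties of expected slopes. It is increasing in $\sigma$, and it is sequentially continuous in $(\sigma,b,c)$ when profiles converge pointwise. Moreover $G^i_\sigma(c,c)=Q^i_\sigma(c)\in[0,K^+]$, so $|G|$ is bounded by a constant $M>0$. The map
\[
H(\sigma)^i(c)=\sigma^i(c)+G^i_\sigma(\sigma^i(c),c)/L
\]
is increasing, by the Lipschitz bound. It satisfies $H(\iota)\ge\iota$ and $H(\sigma_*)=\sigma_*$.

No player faces the floor at $\sigma_*$, so $Q^i_{\sigma_*}>0$ below $\hi^i$ by Lemma~\ref{lem:floor}(a). A bid below cost would then lose money, whence $c\le\sigma^i_*(c)<\hi^i$. From $0=G^i_{\sigma_*}(\sigma^i_*(c),c)\ge Q^i_{\sigma_*}(c)-L(\sigma^i_*(c)-c)$ we get
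\[
\sigma_*-\iota\ge\delta:=\min_iQ^i_{\sigma_*}(\max\T^i)/L>0.
\]

The system \eqref{eq:flow} reads $\partial_t\sigma_t=L(H(\sigma_t)-\sigma_t)$ with $\sigma_0=\iota$. Its solutions are the pointwise continuous paths fixed by the increasing operator
\[
\Psi(\sigma)_t=\iota+\int_0^tLe^{-Ls}\big(H(\sigma_{t-s})-\iota\big)\,\dd s.
\]
The integral is a pointwise limit of Riemann sums, so it is measurable in the types. Since $H(\sigma_*)=\sigma_*$,
\begin{equation}
\label{eq:gap}
\sigma_s\le\sigma_*\text{ for all }s\le t\quad\Longrightarrow\quad\Psi(\sigma)_t\le\sigma_*-\delta e^{-Lt}.
\end{equation}

Start from the constant path $\iota$. By induction, the paths $\Psi^k(\iota)$ lie between $\iota$ and $\sigma_*$ and increase with $k$ and with $t$. By dominated convergence their limit $\rho$ satisfies $\rho=\Psi(\rho)$. It is therefore continuous in $t$ and solves \eqref{eq:flow}. As $t\to\infty$, $\rho_t$ increases to a profile $\rho_\infty\le\sigma_*$, and the integral equation gives $H(\rho_\infty)=\rho_\infty$. By concavity $\rho_\infty$ is an equilibrium, so $\rho_\infty=\sigma_*$.

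Now let $\sigma$ be any solution. Concavity gives $G\ge0$ at bids below cost, so $\sigma_t\ge\iota$. Hence $\sigma=\Psi^k(\sigma)\ge\Psi^k(\iota)$ for all $k$, and $\sigma\ge\rho$. If $\sigma\le\sigma_*$ on $[0,t]$, then \eqref{eq:gap} and $|G|\le M$ extend this inequality to $[0,t+\delta e^{-Lt}/M]$. It holds at $t=0$, and hence at all times. Thus $\rho_t\le\sigma_t\le\sigma_*$, and $\sigma_t\to\sigma_*$.
\end{proof}

\section{Conclusion and possible extensions}

Under the two standing assumptions, with intervals of bids and scale-invariant demand, one comparison of slopes makes best replies unique, monotone and continuous. It also makes the equilibrium unique, provided equilibrium bids increase strictly with cost. The comparison uses the fact that two types of a player hold the same belief. It would be interesting to know what remains true when beliefs depend on the player's own cost.

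\end{document}
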